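# EXACT COMPETITIVE RATIOS FOR ONLINE MULTICOMMODITY ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online routing of at most $K$ splittable commodities in a directed network with continuous nondecreasing price functions. For every $K$ and every class of price functions, we characterize the best competitive ratio of an online algorithm that knows $K$. The lower bound holds for randomized algorithms and a single source, and a deterministic algorithm attains it in all networks. For polynomial prices with nonnegative coefficients, the ratio is given by a one-dimensional recursion. For affine prices, it is $\frac43$ if $K=2$, it is $\frac{25}{16}$ if $K=3$, and it grows as $4-(1+o(1))(16\pi/K)^{2/3}$. We also find the exact ratio of the greedy algorithm for affine prices. For every $K\ge2$, it is strictly worse than the optimal ratio and strictly better than the bound $\frac{4K^2}{(1+K)^2}$ of Harks, Heinz, and Pfetsch.

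## 1. INTRODUCTION

In the *Online Multicommodity Routing Problem* (ONLINEMCRP) of Harks, Heinz, and Pfetsch [10], demands appear one at a time in a directed network. Each demand may be spread over several paths, but its routing is final before the next demand is known. The price of an arc rises with its load, and the cost of the arc is the integral of this price. The model describes markets in which providers buy capacity from each other under binding contracts.

The greedy algorithm SEQ routes each demand as cheaply as possible. For affine prices and $K$ commodities, it is shown in [10] that the competitive ratio of SEQ lies between $\frac{2K-1}{K}$ and $\frac{4K^2}{(1+K)^2}$, and that no deterministic algorithm beats $\frac43$. The authors ask whether their upper bound is tight and which other price functions admit competitive algorithms.

Later work settled power costs when the number of commodities is unbounded. For polynomial prices of degree $m$, greedy routing has ratio $(m+1)^{m+1}$; see Harks, Heinz, Pfetsch, and Vredeveld [11], Farzad, Olver, and Vetta [6], and Gupta, Krishnaswamy, and Pruhs [9] for this bound in closely related models. Borst and Kashaev [3] show that no fractional algorithm beats $4$ for quadratic load balancing costs. Their lower bound, like ours, uses nested sets of machines, an idea that goes back at least to Azar, Naor, and Rom [1].

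Banerjee, Deo-Campo Vuong, and Kleinberg [2] prove that water-filling is minimax optimal for allocating divisible items to compatible agents under symmetric objectives. In routing terms, every path then contains one priced arc, and all these arcs have the same price function. For general instances, we will see that the greedy algorithm is not optimal.

Two kinds of exact results are known for maximization problems. Devanur and Jain [5] and Huang and Kim [12] characterize the optimal ratio for each given return or production cost function by a differential equation. Our algorithm shares with [12] the idea of posting prices above marginal cost. Feng and Niazadeh [7] find the optimal ratio for matching in $K$ stages. We are not aware of results of either kind for the ONLINEMCRP. Finally, our constants for monomial prices are closely related to those of Cox [4] for Doob's inequality; see Remark 2.4.

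The main result of this paper is a lower bound $\rho_K(\mathcal P)$, defined for every $K$ and every class $\mathcal P$ of continuous nondecreasing price functions, that cannot be improved. It is a supremum over at most $2K$ real parameters and the functions in $\mathcal P$. No randomized algorithm beats it (Theorem 3.1), and a deterministic algorithm that knows $K$ attains it (Theorem 3.4). As a consequence, competitive algorithms exist exactly when the costs satisfy a uniform doubling condition (Corollary 3.6).

For polynomial prices with nonnegative coefficients, we compute $\rho_K(\mathcal P)$ by a recursion. A variant of this recursion gives the exact ratio of SEQ for prices $qz^m+r$ (Theorem 4.2). SEQ turns out to be optimal for prices $qz^m$ and, for every $K\ge2$, not optimal once constant terms are allowed. For affine prices we obtain the following values.

| | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ |
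|---|---|---|---|---|
| lower bound for SEQ [10] | $1.5$ | $1.667$ | $1.75$ | $2-1/K$ |
| **best online algorithm** | $\frac43$ | $\frac{25}{16}$ | $\frac{2(\sqrt{13}-1)}{3}\approx1.737$ | $4-(1+o(1))(16\pi/K)^{2/3}$ |
| **SEQ** | $\frac32$ | $\frac{5+2\sqrt7}{6}\approx1.715$ | $\approx1.872$ | $4-(1+o(1))(16\pi/K)^{2/3}$ |
| upper bound for SEQ [10] | $1.778$ | $2.25$ | $2.56$ | $4-(8+o(1))/K$ |

Thus both lower bounds of [10] are exact for $K=2$, while the upper bound is not tight for any $K\ge2$ (Proposition 4.3).

Section 2 fixes the model and defines $\rho_K$. Section 3 treats general price functions, and Section 4 treats polynomials and SEQ. Section 5 lists open questions.

## 2. PROBLEM DESCRIPTION

We are given a directed network $D=(V,A)$ and a continuous nondecreasing price function $p_a:\mathbb R_+\to\mathbb R_+$ for each arc $a$. We write $\Phi_a(z)=\int_0^zp_a$, and $\Phi$ for the same integral of a price function $p$. These functions are convex and continuously differentiable.

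Commodity $k$ asks for a flow $\mathbf f^k\in\mathbb R_+^A$ of value $d_k>0$ from $s_k$ to $t_k$, where $t_k$ is reachable from $s_k$. Such a flow is called *feasible*. The load after $k$ commodities is $F_a^k=\sum_{i\le k}f_a^i$. A routing of $\ell$ commodities costs
$$C(\mathbf f)=\sum_{a\in A}\Phi_a(F_a^\ell).$$
The algorithm SEQ chooses each $\mathbf f^k$ so as to minimize the increase of this cost.

An online algorithm knows the network, the prices, and a bound $K$ on the number of commodities. It is *$c$-competitive for $K$ commodities* if its expected cost is at most $c\cdot\mathrm{OPT}(\sigma)$ for every sequence $\sigma$ of at most $K$ commodities. Here $\mathrm{OPT}(\sigma)$ is the least cost of a routing of $\sigma$. Its *competitive ratio* for a class $\mathcal P$ is the infimum of all $c\ge1$ for which this holds in every network with prices from $\mathcal P$. Requiring exactly $K$ commodities gives the same ratios, since one can append negligible demands.

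We use the standard first order conditions for convex programs in the following form.

**Lemma 2.1.** *Let $G_a\ge0$, and let $y_a:[G_a,\infty)\to\mathbb R_+$ be continuous and nondecreasing for $a\in A$. Then $\sum_a\int_{G_a}^{G_a+f_a}y_a(z)\,dz$ attains its minimum over the feasible flows of a commodity. A feasible flow $\mathbf f$ is a minimizer if and only if*
$$\sum_{a\in A}y_a(G_a+f_a)\,(f_a-x_a)\le0\qquad\text{for all feasible flows }\mathbf x .$$

The minimum is attained because deleting cycles does not increase the objective. Our exact upper bounds rest on the next lemma.

**Lemma 2.2.** *Let $\mathbf f$ be a routing of $\ell$ commodities. Suppose that there are numbers $y_a^k$ such that, for all $k$ and $a$,*

1. *$\sum_{b\in A}y_b^k(f_b^k-x_b^k)\le0$ for all feasible flows $\mathbf x^k$ of commodity $k$;*
2. *$y_a^k\ge p_a(F_a^k)$;*
3. *$\sum_{i\le k}y_a^if_a^i-\Phi_a(F_a^k)\ge y_a^kX-c\,\Phi_a(X)$ for all $X\ge0$.*

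*Then $C(\mathbf f)\le c\,C(\mathbf x)$ for every routing $\mathbf x$ of the same commodities.*

*Proof.* By condition 2 and convexity, $y_a^kf_a^k\ge\Phi_a(F_a^k)-\Phi_a(F_a^{k-1})$. So the left side of condition 3 is nondecreasing in $k$. We apply condition 3 with $X_a=\sum_kx_a^k$ and an index $k$ that maximizes $y_a^k$. This gives
$$\sum_{k\le\ell}y_a^kf_a^k-\Phi_a(F_a^\ell)\ \ge\ \Big(\max_ky_a^k\Big)X_a-c\,\Phi_a(X_a)\ \ge\ \sum_{k\le\ell}y_a^kx_a^k-c\,\Phi_a(X_a).$$
Now sum over the arcs and use condition 1. □

**Definition 2.3.** A *staircase* $S$ of length $\ell$ consists of real numbers $n_1>\dots>n_\ell>n_{\ell+1}=0$ and $d_1,\dots,d_\ell>0$. With $w_j=n_j-n_{j+1}$, let
$$\mathrm{On}_p(S)=\sum_{j=1}^\ell w_j\,\Phi\Big(\sum_{i\le j}\frac{d_i}{n_i}\Big),\qquad \mathrm{Off}_p(S)=\sum_{j=1}^\ell w_j\,\Phi\Big(\frac{d_j}{w_j}\Big).$$
We define $\rho_K(p)$ as the least $c\ge1$ with $\mathrm{On}_p(S)\le c\,\mathrm{Off}_p(S)$ for all staircases of length at most $K$, and as $\infty$ if there is no such $c$. For a nonempty class $\mathcal P$, let $\rho_K(\mathcal P)=\sup_{p\in\mathcal P}\rho_K(p)$.

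Multiplying all $n_j$ and $d_j$ by a common factor multiplies both sums by that factor.

**Remark 2.4.** Let $n_1=1$ and draw an index $J$ with $\Pr[J=j]=w_j$. Put $Z_k=\frac{d_k}{w_k}\mathbf 1_{J=k}$, and let $\mathcal G_k$ be generated by $\min\{J,k\}$. Then
$$\mathrm{On}_p=\mathbb E\,\Phi\Big(\sum_k\mathbb E[Z_k\mid\mathcal G_k]\Big),\qquad \mathrm{Off}_p=\mathbb E\,\Phi\Big(\sum_kZ_k\Big).$$
So Definition 2.3 is a case of the dual form of Doob's inequality, see Garsia [8]. Cox [4] found the best constants in Doob's $L^p$ inequality for martingales of a given length $n$, and their convergence rate $n^{-2/3}$. For pure monomials, the recursion and the exponent $\frac23$ in Section 4 are counterparts of his results, and we claim as new only their role in routing. Our proofs do not use [4].

## 3. GENERAL PRICE FUNCTIONS

We begin with the lower bound. Its network generalizes the one behind the bound $\frac43$ in [10].

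**Theorem 3.1.** *Let $p$ be a price function and $1\le c<\rho_K(p)$. There is an acyclic network, with price function $p$ on every arc, in which no deterministic or randomized online algorithm is $c$-competitive for $K$ commodities. This holds even if all commodities have the same source.*

*Proof.* Take a staircase $S$ of length $\ell\le K$ with $\mathrm{On}_p(S)>c\,\mathrm{Off}_p(S)$. By continuity and scaling, we may assume that the $n_j$ are integers. Choose $L\in\mathbb N$ with $L\cdot\mathrm{On}_p(S)>c\,(L+1)\,\mathrm{Off}_p(S)$.

The network has a source $s$ and nodes $u_1,\dots,u_{n_1}$. Each $u_i$ is reached from $s$ by its own path of $L$ arcs. For every nonempty $I\subseteq\{1,\dots,n_1\}$, there is a node $t_I$ with incoming arcs $(u_i,t_I)$ for $i\in I$. Draw a uniformly random permutation $\tau$ of $\{1,\dots,n_1\}$, and let $I_j=\{\tau(1),\dots,\tau(n_j)\}$. Commodity $j$ has demand $d_j$ from $s$ to $t_{I_j}$.

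Offline, we spread commodity $j$ evenly over the $w_j$ nodes $u_{\tau(r)}$ with $n_{j+1}<r\le n_j$. All paths used are arc-disjoint. Hence $\mathrm{OPT}\le(L+1)\,\mathrm{Off}_p(S)$ for every $\tau$.

Now consider an online algorithm, and let $r\le n_i$. Its flow for commodity $i$ is determined by $I_1,\dots,I_i$ and its random bits. Given these, $\tau(r)$ is uniform on $I_i$. So the expected flow of commodity $i$ through $u_{\tau(r)}$ is $d_i/n_i$.

For $n_{j+1}<r\le n_j$, the path from $s$ to $u_{\tau(r)}$ therefore has expected final load $\sum_{i\le j}d_i/n_i$. By Jensen's inequality, the expected cost is at least $L\cdot\mathrm{On}_p(S)$. For some $\tau$, the expected cost of the algorithm thus exceeds $c\cdot\mathrm{OPT}$. □

### 3.1. A matching algorithm

Fix a finite $c\ge\max_a\rho_K(p_a)$. In our algorithm, each arc keeps its load $G$ and a fictitious balance $B$, both initially zero. We omit the index $a$ when we discuss a single arc. Let
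$$T(z)=B+c\,\Phi(z-G),\qquad y(F)=\inf_{z>F}\frac{T(z)-\Phi(F)}{z-F}\qquad(z,F\ge G).\tag{1}$$
Geometrically, $y(F)$ is the slope of the tangent drawn to the right from the point $(F,\Phi(F))$ to the graph of $T$.

**Algorithm TANGENT.** When a commodity arrives, route it by a feasible flow $\mathbf f$ that minimizes $\sum_a\int_{G_a}^{G_a+f_a}y_a(z)\,dz$. Then, on every arc, put $F=G+f$ and replace $(G,B)$ by $\big(F,\ B+y(F)(F-G)\big)$.

The algorithm is well defined as long as $T\ge\Phi$ on every arc, by Lemma 2.1 and the following lemma.

**Lemma 3.2.** *Suppose that $T(z)\ge\Phi(z)$ for all $z\ge G$. Then $y$ is continuous and nondecreasing on $[G,\infty)$, we have $y\ge p$, and*
$$\Phi(F)+y(F)(z-F)\le T(z)\qquad\text{for all }z,F\ge G.\tag{2}$$

*Proof.* The quotient in (1) equals
$$\frac{T(z)-\Phi(z)}{z-F}+\frac{\Phi(z)-\Phi(F)}{z-F}.$$
The first term is nonnegative, the second is at least $p(F)$, and both are nondecreasing in $F\in[G,z)$. Hence $y\ge p$ and $y$ is nondecreasing.

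For $z>F$, inequality (2) follows from the definition of $y$. For $z\le F$, its left side is at most $\Phi(F)+p(F)(z-F)\le\Phi(z)\le T(z)$.

For each $z>F$, the right limit $y(F+)$ is at most the quotient in (1). So $y$ is right-continuous. To prove left-continuity, let $F>G$. If $y(F)=p(F)$, it follows from $p(F')\le y(F')\le y(F)$ for $F'<F$.

Suppose that $y(F)>p(F)$. Then $T(F)>\Phi(F)$. Otherwise $T-\Phi$ has an interior minimum at $F$, so that $T'(F)=p(F)$, and letting $z\downarrow F$ in (1) gives $y(F)\le p(F)$. We can therefore choose $0<\delta\le F-G$ such that $T(z)-\Phi(F')\ge2\delta\,y(F)$ for all $z,F'\in[F-\delta,F+\delta]$.

Let $F'\in[F-\delta,F)$. For $F'<z\le F+\delta$, the quotient defining $y(F')$ is at least $y(F)$. For $z>F+\delta$, it is at least
$$\frac{T(z)-\Phi(F)}{z-F'}\ge y(F)\,\frac{z-F}{z-F'}\ge y(F)\,\frac{\delta}{\delta+F-F'}.$$
Hence $y(F')\to y(F)$ as $F'\uparrow F$. □

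It remains to show that $T\ge\Phi$ holds for $K$ rounds. The idea is that the history of an arc on which this condition fails would itself yield a staircase contradicting the choice of $c$.

Call a state $(G,B)$ *$r$-safe* if every staircase $S$ of length at most $r$ satisfies
$$\sum_jw_j\,\Phi\Big(G+\sum_{i\le j}\frac{d_i}{n_i}\Big)-c\,\mathrm{Off}_p(S)\le n_1B.\tag{3}$$
The state $(0,0)$ is $K$-safe because $c\ge\rho_K(p)$. For staircases of length one with $n_1=1$, inequality (3) reads $\Phi(G+d_1)\le T(G+d_1)$. So by continuity, every $r$-safe state with $r\ge1$ satisfies the hypothesis of Lemma 3.2.

**Lemma 3.3.** *If $(G,B)$ is $r$-safe with $r\ge2$ and $F\ge G$, then $\big(F,\ B+y(F)(F-G)\big)$ is $(r-1)$-safe.*

*Proof.* We may assume that $h=F-G>0$. Take a staircase of length at most $r-1$, scaled so that $n_1=1$. Let $E$ be the left side of (3) for this staircase, with $F$ in place of $G$. We have to show that $E\le B+h\,y(F)$.

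Fix $z>F$, and put a new step in front of the staircase, with
$$n_0=\frac{z-G}{z-F},\qquad d_0=h\,n_0.$$
Then $w_0=n_0-1=\frac h{z-F}$, $d_0/w_0=z-G$, and $G+d_0/n_0=F$. Applying (3) to the longer staircase gives
$$w_0\big(\Phi(F)-c\,\Phi(z-G)\big)+E\le(1+w_0)B.$$
This rearranges to
$$E\le B+h\,\frac{T(z)-\Phi(F)}{z-F}.$$
Taking the infimum over $z>F$ proves the claim. □

**Theorem 3.4.** *If $\max_a\rho_K(p_a)\le c<\infty$, then TANGENT is $c$-competitive for $K$ commodities. Consequently, for every class $\mathcal P$, the best competitive ratio for $K$ commodities is exactly $\rho_K(\mathcal P)$, both for deterministic and for randomized algorithms.*

*Proof.* By Lemma 3.3, every arc is $(K-k+1)$-safe when commodity $k\le K$ arrives. So Lemma 3.2 applies in every round.

Let $y_a^k$ be the value $y_a(F_a^k)$ in round $k$. We verify the conditions of Lemma 2.2. Condition 1 is Lemma 2.1, and condition 2 is $y\ge p$. For condition 3, put $z=G+X$ in (2) to obtain
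$$B+y(F)(F-G)-\Phi(F)\ge y(F)X-c\,\Phi(X).$$
Here $B+y(F)(F-G)$ is the new balance, which equals $\sum_{i\le k}y_a^if_a^i$. This proves the first statement. The second follows with Theorem 3.1. □

**Remark 3.5.** The algorithm depends on $K$ only through $c$. If $c=\sup_K\rho_K(\mathcal P)$ is finite, this choice gives an optimal algorithm for sequences of arbitrary length. The proof also works when each request is an arbitrary nonempty compact convex subset of $\mathbb R_+^A$. It therefore covers fractional load balancing on unrelated machines with $K$ batches of jobs.

### 3.2. Price functions that admit competitive algorithms

The positive half of the following dichotomy is the classical argument of Garsia [8].

**Corollary 3.6.** *Suppose that there is a constant $\kappa\ge1$ with $\Phi(2z)\le\kappa\,\Phi(z)$ for all $p\in\mathcal P$ and $z\ge0$. Then SEQ is $\kappa^\kappa$-competitive for $\mathcal P$ and any number of commodities. If there is no such constant, then no online algorithm has a finite competitive ratio for $\mathcal P$, even for two commodities.*

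*Proof.* Suppose that $\kappa$ exists. Then $zp(z)\le\Phi(2z)\le\kappa\,\Phi(z)$, so $\Phi(z)/z^\kappa$ is nonincreasing. Together with convexity, this gives for all $F,X\ge0$
$$\kappa\,p(F)X\le\Phi(\kappa X)+Fp(F)-\Phi(F)\le\kappa^\kappa\Phi(X)+(\kappa-1)\Phi(F).$$
Let $\mathbf f$ be the routing of SEQ and $\mathbf x$ any routing, with final loads $F_a$ and $X_a$. By Lemma 2.1,
$$C(\mathbf f)\le\sum_{k,a}p_a(F_a^k)f_a^k\le\sum_{k,a}p_a(F_a^k)x_a^k\le\sum_ap_a(F_a)X_a.$$
Hence $\kappa\,C(\mathbf f)\le\kappa^\kappa C(\mathbf x)+(\kappa-1)C(\mathbf f)$, as required.

Conversely, suppose that $c=\rho_2(\mathcal P)$ is finite. The staircase with $n_1=2$, $n_2=1$, and $d_1=d_2=z$ shows that $\Phi(\frac32z)\le2c\,\Phi(z)$. So $\Phi(2z)\le4c^2\Phi(z)$. By Theorem 3.1, this proves the second statement. □

## 4. COMPETITIVE ANALYSIS OF SEQ

### 4.1. Polynomial price functions

Fix an integer $m\ge1$, and let $\Phi(z)=z^{m+1}/(m+1)$ from now on. We consider the classes
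$$\mathcal M_m=\{qz^m:q\ge0\}\ \subset\ \mathcal B_m=\{qz^m+r:q,r\ge0\}\ \subseteq\ \mathcal P_m,$$
where $\mathcal P_m$ consists of all polynomials of degree at most $m$ with nonnegative coefficients.

The function
$$\psi(\lambda)=\frac{(m+1)\lambda-1}{m\,\lambda^{1+1/m}}$$
is a decreasing bijection from $[1,\infty)$ to $(0,1]$. Let $c>1$ and $\Lambda\in\{c,\infty\}$. Starting from $\beta_0=\infty$, we define for $k=1,2,\dots$
$$\gamma_k=c^{-1/m}+\beta_{k-1}^{-1/m}$$
and, provided that $\gamma_k\le1$,
$$\lambda_k=\min\{\Lambda,\psi^{-1}(\gamma_k)\},\qquad g_k=\Big(\frac{\lambda_k}{\beta_{k-1}}\Big)^{1/m},\qquad\beta_k=\lambda_k(m+1-mg_k).\tag{4}$$
The recursion stops if $\gamma_k>1$. We use the conventions $\beta_0^{-1/m}=0$ and $\beta_0\Phi(0)=0$. Step $k$ is called *free* if $\lambda_k=\psi^{-1}(\gamma_k)$, and *capped* otherwise. In a capped step, $\lambda_k=c$.

Put $\xi_k=(\lambda_k/c)^{1/m}$, so that $g_k+\xi_k=\lambda_k^{1/m}\gamma_k$. The inequality $\gamma_k\le\psi(\lambda_k)$ is then equivalent to
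$$\beta_k\ge1+m\lambda_k\xi_k,\tag{5}$$
with equality in free steps.

For $b,\lambda>0$, the maximum of $\lambda F^mZ-b\,\Phi(Z)$ over $Z\ge0$ equals $m\lambda(\lambda/b)^{1/m}\Phi(F)$. It is attained at $Z=(\lambda/b)^{1/m}F$. Hence, for all $F,G,X\ge0$, with $G=0$ if $k=1$,
$$\beta_{k-1}\Phi(G)+\lambda_kF^m(F-G)\ \ge\ \beta_k\Phi(F),\tag{6}$$
$$\beta_k\Phi(F)\ \ge\ \Phi(F)+\lambda_kF^mX-c\,\Phi(X).\tag{7}$$
Equality holds in (6) for $G=g_kF$. It holds in (7) for $X=\xi_kF$ if step $k$ is free.

Taking $G=F$ in (6) shows that $\beta_k$ is nonincreasing in $k$. So $\gamma_k$ is nondecreasing, $\lambda_k$ is nonincreasing, and all capped steps precede all free steps. Moreover, $g_k<1$ for all $k$. Indeed, $g_1=0$, and $g_k<1$ implies $\beta_k>\lambda_k\ge\lambda_{k+1}$.

**Lemma 4.1.** *Let $\mathcal P=\mathcal M_m$ if $\Lambda=\infty$, and $\mathcal P=\mathcal B_m$ if $\Lambda=c$.*

*(a) If $\gamma_1,\dots,\gamma_K\le1$, then SEQ is $c$-competitive for $\mathcal P$ and $K$ commodities.*

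*(b) If $M$ is the first index with $\gamma_M\ge1$, then there is an instance with prices from $\mathcal P$ and $M$ commodities on which $\mathrm{SEQ}\ge c\cdot\mathrm{OPT}>0$. If $\Lambda=\infty$, there is also a staircase of length $M$ with $\mathrm{On}_p\ge c\,\mathrm{Off}_p$ for $p(z)=z^m$.*

*Proof.* (a) We apply Lemma 2.2 with $y_a^k=\lambda_kp_a(F_a^k)$. Condition 1 follows from Lemma 2.1, and condition 2 from $\lambda_k\ge1$. Both sides of condition 3 are linear in $p_a$, so it suffices to check it for $z^m$ and, if $\Lambda=c$, for the constant $1$.

For $z^m$, induction with (6) gives $\sum_{i\le k}\lambda_i(F_a^i)^mf_a^i\ge\beta_k\Phi(F_a^k)$, and (7) completes the check. For the constant $1$, condition 3 reads $\sum_{i\le k}(\lambda_i-1)f_a^i\ge(\lambda_k-c)X$. This holds because $1\le\lambda_i\le c$.

(b) We have $M\ge2$, and $\lambda_k>1$ for $k<M$. Define
$$F_M=\gamma_M,\qquad F_{M-1}=\beta_{M-1}^{-1/m},\qquad F_{k-1}=g_kF_k\quad(1\le k<M).$$
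Then $F_0=0$, and all differences $h_k=F_k-F_{k-1}$ are positive.

For a free step $k<M$, let $X_k=\xi_kF_k$ and $\theta_k=h_k/X_k=(1-g_k)/\xi_k$. Since
$$g_k+\xi_k=\frac{(m+1)\lambda_k-1}{m\lambda_k}>1,$$
we have $0<\theta_k<1$. For a capped step $k<M$, let $\theta_k=0$. Finally, let $X_M=h_M=c^{-1/m}$ and $\theta_M=1$. Put
$$n_1=1,\qquad w_k=\theta_kn_k,\qquad n_{k+1}=n_k-w_k,\qquad d_k=n_kh_k.$$
Note that $d_k=w_kX_k$ whenever $w_k>0$.

The network has nodes $s,t_1,\dots,t_M$, and a node $u_j$ for each $j$ with $w_j>0$. Its arcs are:

- $(s,u_j)$ with price $(z/w_j)^m$;
- $(u_j,t_k)$ with price $0$, for $j\ge k$;
- $(s,t_k)$ with constant price $F_k^m$, for each capped step $k$.

Commodity $k$ has demand $d_k$ from $s$ to $t_k$.

By induction on $k$, SEQ sends $w_jh_k$ units of commodity $k$ through each $u_j$ with $j\ge k$. Indeed, these amounts sum to $d_k$, and afterwards every path from $s$ to $t_k$ has price $F_k^m$. So this flow is optimal by Lemma 2.1. It is the only optimal flow, because the cost is strictly convex in the flows on the arcs $(s,u_j)$, and these determine the rest. The total cost of SEQ is $\sum_kw_k\Phi(F_k)$.

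Offline, we route commodity $k$ over the arc $(s,t_k)$ at cost $o_k=d_kF_k^m$ if step $k$ is capped. Otherwise we route it through $u_k$ at cost $o_k=w_k\Phi(X_k)$. For $k<M$, equality in (6) gives
$$n_{k+1}\beta_k\Phi(F_k)-n_k\beta_{k-1}\Phi(F_{k-1})=\lambda_kF_k^md_k-w_k\beta_k\Phi(F_k)=c\,o_k-w_k\Phi(F_k).\tag{8}$$
The second equation uses $\lambda_k=c$ and $w_k=0$ in a capped step, and equality in (7) in a free step. Since $\gamma_M\ge1$, we also have
$$c\,o_M-w_M\Phi(F_M)=n_M\frac{c^{-1/m}-\gamma_M^{m+1}}{m+1}\le-n_M\frac{\beta_{M-1}^{-1/m}}{m+1}=-n_M\beta_{M-1}\Phi(F_{M-1}).$$
Adding the equations (8) to this inequality yields $c\sum_ko_k\le\sum_kw_k\Phi(F_k)$. Also $\mathrm{OPT}>0$, since commodity $M$ must use the arc $(s,u_M)$.

If $\Lambda=\infty$, no step is capped. Then the numbers $n_k,d_k$ form a staircase with $\mathrm{On}_p=\sum_kw_k\Phi(F_k)$ and $\mathrm{Off}_p=\sum_ko_k$. □

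**Theorem 4.2.** *Let $K\ge2$. For each of the choices $\Lambda=\infty$ and $\Lambda=c$, there is exactly one $c>1$ for which the recursion (4) reaches $\gamma_K=1$. Denote these values by $\rho_{K,m}$ and $\mu_{K,m}$, respectively. For $K$ commodities, the following hold.*

1. *The best competitive ratio for each of $\mathcal M_m$, $\mathcal B_m$, and $\mathcal P_m$ is $\rho_{K,m}$.*
2. *The competitive ratio of SEQ is $\rho_{K,m}$ for $\mathcal M_m$ and $\mu_{K,m}$ for $\mathcal B_m$.*
3. *$\mu_{K,m}>\rho_{K,m}$.*

*Proof.* Let $R$ be the competitive ratio of SEQ for the class in Lemma 4.1. It is finite by Corollary 3.6. As $c\downarrow1$, we have $\gamma_2\to1+(m+1)^{-1/m}>1$, so $R>1$ by Lemma 4.1(b).

For $c>R$, part (b) shows that $\gamma_1,\dots,\gamma_K<1$. Each $\gamma_k$ is continuous in $c$ where it is defined, so $\gamma_1,\dots,\gamma_K\le1$ at $c=R$. If $\gamma_K<1$ at $c=R$, then $\gamma_1,\dots,\gamma_K<1$ also for slightly smaller $c$, contrary to part (a). Thus $\gamma_K=1$ at $c=R$. Conversely, $\gamma_K=1$ implies $c=R$ by (a) and (b). This proves existence, uniqueness, and statement 2.

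The staircase of Lemma 4.1(b) gives $\rho_K(z^m)\ge\rho_{K,m}$. Theorem 3.1, applied to SEQ, gives the reverse inequality. Both $\mathrm{On}_p$ and $\mathrm{Off}_p$ are linear in $p$. By Theorem 3.4, statement 1 therefore follows once we show that $\rho_K(z^j)\le\rho_{K,m}$ for $0\le j\le m$.

Fix the numbers $n_i$ of a staircase of length at most $K$. Consider the linear map
$$(X_i)_i\mapsto\Big(\sum_{i\le k}w_iX_i/n_i\Big)_k,$$
which has nonnegative coefficients, on the $\ell^r$ spaces with weights $w_i$. Its norm is $1$ for $r=1$ and at most $\rho_{K,m}^{1/(m+1)}$ for $r=m+1$. By the Riesz–Thorin theorem, its norm for $r=j+1$ is at most the larger of these two bounds. With $X_i=d_i/w_i$, this gives $\rho_K(z^j)\le\rho_{K,m}^{(j+1)/(m+1)}\le\rho_{K,m}$.

For statement 3, take the instance of Lemma 4.1(b) with $\Lambda=\infty$ and $c=\rho_{K,m}$. Delete $u_1$, reduce the first demand to $n_2h_1$, and add an arc $(s,t_1)$ with constant price $F_1^m$. SEQ loads the remaining arcs as before. Offline, we send commodity 1 over the new arc.

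By (8), commodity 1 contributed $n_2\beta_1\Phi(F_1)=\lambda_1n_2F_1^{m+1}$ to the nonpositive sum $\sum_k(c\,o_k-w_k\Phi(F_k))$. It now contributes $c\,n_2F_1^{m+1}$. We have $\lambda_1>c$, because
$$\psi(c)=c^{-1/m}\,\frac{m+1-1/c}{m}>c^{-1/m}=\gamma_1.$$
The sum becomes negative, so $\mathrm{SEQ}>c\cdot\mathrm{OPT}$. □

### 4.2. Affinely linear price functions

Let $m=1$, and write $\rho_K=\rho_{K,1}$ and $\mu_K=\mu_{K,1}$. Here $\psi(\lambda)=1-(1-1/\lambda)^2$. Put $v_k=1-1/\lambda_k$. A free step has $v_k^2=1-\gamma_k$ and, by (5), $\beta_k=1+\lambda_k^2/c$. Consecutive free steps therefore satisfy
$$\big(1+c(1-v_k)^2\big)\big(1+c\,v_{k+1}^2\big)=c.\tag{9}$$
The condition $\gamma_K=1$ becomes $v_K=0$. The two recursions differ only in how they start.

- For $\Lambda=\infty$, equation (9) holds from $k=0$ on, with $v_0=1$.
- For $\Lambda=c$, induction shows that step $k$ is capped exactly if $k<c$, and that then $\beta_k=c(k+1)/k$. The first free step is $k_0=\lceil c\rceil$, with $v_{k_0}^2=1-\frac{2k_0-1}{k_0c}$.

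These formulas give the values for $K\le4$ in the introduction. For example, for $\Lambda=\infty$, the choice $c=\frac43$ yields the sequence $1,\frac12,0$, and $c=\frac{25}{16}$ yields $1,\frac35,\frac25,0$. For $\Lambda=c=\frac32$, we get $v_2=0$.

**Proposition 4.3.** *For every $K\ge2$, we have $\mu_K<\frac{4K^2}{(1+K)^2}$.*

*Proof.* Let $\lambda=\frac{2K}{K+1}>1$ and $\Lambda=c=\lambda^2$. We show by induction that $1/\beta_k\le\frac{k}{(k+1)\lambda}$ for $0\le k\le K$. This is clear for $k=0$. For $1\le k\le K$, the induction hypothesis and $\frac2\lambda\le\frac{k+1}k$ give
$$\gamma_k\le\frac1{\lambda^2}+\frac{k-1}{k\lambda}\le\frac2\lambda-\frac1{\lambda^2}=\psi(\lambda)<1.$$
Hence $\lambda\le\lambda_k<\beta_{k-1}$, and
$$\beta_k=2\lambda_k-\frac{\lambda_k^2}{\beta_{k-1}}\ge2\lambda-\frac{\lambda^2}{\beta_{k-1}}\ge\frac{k+1}{k}\,\lambda.$$
Thus $\gamma_1,\dots,\gamma_K<1$. This persists for slightly smaller $c$, and Lemma 4.1(a) proves the claim. □

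**Theorem 4.4.** *As $K\to\infty$, both $\rho_K$ and $\mu_K$ equal $4-(1+o(1))\,(16\pi/K)^{2/3}$.*

*Proof.* Let $c$ be $\rho_K$ or $\mu_K$, and run the corresponding recursion. By Theorem 4.2 and Proposition 4.3, we have $1<c<4$. Define $\alpha>0$ by $\alpha^2=\frac1c-\frac14$, and let $e_k=v_k-\frac12$. We have the identity
$$\big(1+c(1-v)^2\big)\big(1+cv^2\big)-c=\big(1-cv(1-v)\big)^2.$$
Combining it with (9) gives
$$v_k^2-v_{k+1}^2=\frac{c\,(\alpha^2+e_k^2)^2}{1+c(1-v_k)^2}\ \ge\ \frac12(\alpha^2+e_k^2)^2.\tag{10}$$
At most three steps are capped, so $(K-4)\alpha^4\le2$. Hence $\alpha\to0$ and $c\to4$. For large $K$, the sequence governed by (10) starts at $v_0=1$ or at $v_4=\frac34+o(1)$, and it decreases to $v_K=0$.

Fix a small $\delta>0$, and let $K$ be so large that $\alpha\le\delta$. All constants in the $O$-terms below are absolute. By (10), at most $2\delta^{-4}$ indices $k<K$ in this sequence have $|e_k|>\delta$.

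If $|e_k|\le\delta$, then (10) first gives $e_k-e_{k+1}=O(\delta^4)$. So $v_k+v_{k+1}=1+O(\delta)$, and therefore
$$e_k-e_{k+1}=2(\alpha^2+e_k^2)^2\,(1+O(\delta)).$$
This step length is $O(\delta^3)\sqrt{\alpha^2+e_k^2}$, and the function $e\mapsto\sqrt{\alpha^2+e^2}$ is 1-Lipschitz. Hence
$$\int_{e_{k+1}}^{e_k}\frac{de}{2(\alpha^2+e^2)^2}=1+O(\delta).\tag{11}$$

By (9), $v_{k+1}$ is an increasing function of $v_k$. So $e_k>\delta$ implies $e_{k+1}\ge\delta-O(\delta^4)\ge\delta/2$. It follows that the intervals $[e_{k+1},e_k]$ with $|e_k|\le\delta$ cover $[-\delta/2,\delta/2]$.

The integrand in (11) has integral $\pi/(4\alpha^3)$ over $\mathbb R$, and integral $O(\delta^{-3})$ outside $[-\delta/2,\delta/2]$. Summing (11), we obtain
$$K=(1+O(\delta))\,\frac{\pi}{4\alpha^3}+O(\delta^{-4}).$$
Letting first $K\to\infty$ and then $\delta\to0$ shows that $K\alpha^3\to\pi/4$. Finally,
$$4-c=4c\,\alpha^2=(1+o(1))\,16\Big(\frac{\pi}{4K}\Big)^{2/3}=(1+o(1))\Big(\frac{16\pi}{K}\Big)^{2/3}.\qquad\square$$

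**Remark 4.5.** For affine prices, no algorithm is optimal for all $K$ at once. An algorithm that is optimal for $K=1$ routes the first commodity at minimum cost. Consider the instance of Lemma 4.1(b) with $\Lambda=c=\frac32$. Its first commodity has a unique cheapest routing, and its second commodity has only one path. So the algorithm has ratio at least $\frac32>\rho_2$ for two commodities.

## 5. FINAL COMMENTS AND FUTURE RESEARCH

For splittable demands in unrestricted directed networks, the best competitive ratio for $K$ commodities is now characterized for all price functions. The network structure and the mixing of different price functions do not affect this ratio: a single source and a single price function already give the worst case.

Several questions remain. We have not determined the exact ratio of SEQ for finite $K$ when monomials of several positive degrees are mixed. Remark 4.5 raises the question of which sequences of ratios can be achieved simultaneously by an algorithm that does not know $K$. Finally, the network of Theorem 3.1 has a sink for every subset of its middle nodes, and we do not know whether the same ratios occur in planar or series-parallel networks.

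## REFERENCES

[1] Y. Azar, J. Naor, and R. Rom, *The competitiveness of on-line assignments*, J. Algorithms, 18 (1995), pp. 221–237.

[2] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, *Water-filling is universally minimax optimal*, arXiv:2603.26893, 2026.

[3] S. Borst and D. Kashaev, *Improved online load balancing in the two-norm*, arXiv:2511.03345, 2025.

[4] D. C. Cox, *Some sharp martingale inequalities related to Doob's inequality*, in Inequalities in Statistics and Probability, vol. 5 of IMS Lecture Notes Monogr. Ser., 1984, pp. 78–83.

[5] N. R. Devanur and K. Jain, *Online matching with concave returns*, in Proc. 44th ACM Symposium on Theory of Computing (STOC), 2012.

[6] B. Farzad, N. Olver, and A. Vetta, *A priority-based model of routing*, Chicago J. Theoret. Comput. Sci., 2008.

[7] Y. Feng and R. Niazadeh, *Batching and optimal multi-stage bipartite allocations*, arXiv:2211.16581, 2022.

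[8] A. M. Garsia, *On a convex function inequality for martingales*, Ann. Probab., 1 (1973), pp. 171–174.

[9] A. Gupta, R. Krishnaswamy, and K. Pruhs, *Online primal-dual for non-linear optimization with applications to speed scaling*, arXiv:1109.5931, 2011.

[10] T. Harks, S. Heinz, and M. E. Pfetsch, *Competitive online multicommodity routing*, ZIB-Report 07-16, 2007. Revised version in Theory Comput. Syst., 45 (2009), pp. 533–554.

[11] T. Harks, S. Heinz, M. E. Pfetsch, and T. Vredeveld, *Online multicommodity routing with time windows*, ZIB-Report 07-22, 2007.

[12] Z. Huang and A. Kim, *Welfare maximization with production costs: A primal dual approach*, arXiv:1411.4384, 2014.
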